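# Empirical Bayes Dirichlet mixtures with an estimated base measure: contraction, collapse and a critical dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Dirichlet process mixture of Gaussian kernels, fitted jointly to responses and covariates, yields a conditional density with predictor-dependent weights. We study its empirical Bayes posterior when the entire base measure and the entire prior on the coordinatewise bandwidths are computed from the sample by an arbitrary rule. Suppose that the true density is bounded and light-tailed, that the total mass is controlled, and that the marginal likelihood obeys the usual lower bound. Then a posterior draw either attains the corresponding rate, up to logarithms, or is asymptotically singular with respect to the truth. For base measures that do not avoid the data, an explicit statistic decides which, except at its critical value.

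This produces a critical dimension. Take a smooth true density on $\mathbb R^d$, a fixed total mass and the conjugate inverse-gamma prior on a common variance. For $d\le3$, every estimated base measure that does not avoid the data attains the rate known for fixed priors, up to logarithms. For $d\ge5$, both the empirical distribution and the nonparametric maximum marginal likelihood estimator make the posterior inconsistent. For $d=4$, the transition occurs at an explicit value of the entropy of the true density.

## 1 Introduction

A common way to estimate the conditional density of a response $Y$ given covariates $X$ is to fit a Dirichlet process mixture of Gaussian kernels to $(X,Y)$ and then condition (Müller, Erkanli and West, 1996). The prior requires a base measure and a law for the bandwidth, and both are often chosen after looking at the data. McAuliffe, Blei and Jordan (2006) estimate the base measure itself nonparametrically. How much double use of the data can such a posterior bear?

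For Dirichlet mixtures, the rate theory concerns finitely many hyper-parameters. Petrone, Rousseau and Scricciolo (2014) prove consistency, and Donnet et al. (2018) obtain rates, by moving the data dependence from the prior to the likelihood. The rates require a fine cover of the range of the estimator with $o(e^{n\epsilon_n^2})$ elements, where $\epsilon_n$ is the target rate. No such cover exists for a base measure that can encode the sample.

Scricciolo (2015) applies this method to the predictor-dependent weights of Norets and Pati (2017). She concludes that the location and scale of the base measure leave much freedom, while the scale of the bandwidth prior is delicate and might not admit maximum marginal likelihood. That conclusion is our starting point.

Other work addresses different situations. Rousseau and Szabó (2017) and Zhang and Gao (2020) treat maximum marginal likelihood for other families of priors. Martin and Walker (2019) design particular data-driven priors and regularize them. For priors that do not depend on the data, arXiv:2612.37389 proves consistency of Gaussian location mixtures under Kullback–Leibler support, with no further condition on the prior of the mixing measure. We know of no rate theorem for Dirichlet mixtures with unknown bandwidth that allows an arbitrary estimated base measure.

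We prove such a theorem for the joint-likelihood posterior with diagonal kernel covariance and a bounded, light-tailed true density.

- Under a bound on the total mass and a lower bound on the marginal likelihood, there is only one way to fail: the bandwidth falls below the spacing of the sample, and the posterior memorizes the observations. We give a criterion for this (Theorem 2.1).
- Under the same conditions, memorization is impossible, whatever the bandwidth prior, if the base measure has density at most $\lambda n$ with $\lambda<e^{-1-H}$. Here $H$ is the entropy of the truth. The constant is sharp.
- For smooth densities, a kernel estimate of the base measure, combined with unrestricted maximum marginal likelihood for the bandwidths, attains the anisotropic minimax rate up to logarithms (Corollary 2.1).
- For smooth densities, fixed mass and an inverse-gamma prior on $\sigma^\kappa$, no upper bound on the base density is needed when $d<2\kappa$. When $d>2\kappa$, natural estimators fail (Theorem 2.3).

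Section 1.1 fixes notation. Section 2 contains the results and their proofs, and Section 3 discusses their scope. The Appendix proves the likelihood ratio inequalities on which they rest.

### 1.1 Notation

Let $d=d_x+d_y$, with $d_x\ge0$ and $d_y\ge1$. We write $|z|$ for the maximum norm, $|\alpha|$ for the total mass of a measure, $\mathbb P_n$ for the empirical measure, and $(c)_n=c(c+1)\cdots(c+n-1)$. Throughout, $L=\log n$.

For $\sigma\in(0,\infty)^d$, let $\phi_\sigma$ be the centered normal density with covariance $\mathrm{diag}(\sigma_l^2)$. A scalar $\sigma$ stands for a vector with equal entries. Put
$$N(\sigma)=\prod_{l=1}^d(1\vee\sigma_l^{-1}),$$
so that $\phi_\sigma\le N(\sigma)$.

For a density $p$, let
$$h^2(p,p_0)=\int(\sqrt p-\sqrt{p_0})^2\in[0,2],\qquad \ell_n(p)=\sum_{i=1}^n\log\frac{p}{p_0}(Z_i).$$
For conditional densities, $\|f-f_0\|_1=\iint|f-f_0|\,dy\,q(x)\,dx$.

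"With high probability" (w.h.p.) means with $P_0^n$-probability tending to one. Limits of posterior probabilities are in $P_0^n$-probability, and inequalities are meant for large $n$. Constants $C$ may change from line to line. They, and all $o(\cdot)$ terms, are uniform in the estimated hyper-parameters and in the mixture parameters.

## 2 Main Results

Let $Z_i=(X_i,Y_i)$, $i\le n$, be i.i.d. with density $p_0(x,y)=f_0(y|x)q(x)$ on $\mathbb R^d$. We first describe the possible behaviors of the posterior without assuming smoothness. We then derive rates for smooth densities, and finally identify the critical dimension.

### 2.1 Empirical Bayes posterior contraction and collapse

*Prior law specification.* The hyper-parameter is a pair $\gamma=(\alpha,\nu)$, where $\alpha$ is any finite nonzero measure on $\mathbb R^d$ and $\nu$ is any probability measure on $(0,\infty)^d$. The model is
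$$Z_i\mid F,\sigma\ \overset{\rm iid}\sim\ p_{F,\sigma}=F*\phi_\sigma,\qquad (F,\sigma)\sim\Pi_\gamma=\mathrm{DP}(\alpha)\times\nu .$$
For $F=\sum_jw_j\delta_{(\theta_j^x,\theta_j^y)}$, the induced conditional density is
$$f_{F,\sigma}(y|x)=\sum_j\frac{w_j\phi_{\sigma^x}(x-\theta_j^x)}{\sum_kw_k\phi_{\sigma^x}(x-\theta_k^x)}\,\phi_{\sigma^y}(y-\theta_j^y).\tag{2.1}$$

Define
$$M_n(\gamma)=\int e^{\ell_n(p_{F,\sigma})}\,d\Pi_\gamma,\qquad S_n(\gamma)=\int\prod_{i=1}^n\frac{(\alpha*\phi_\sigma)(Z_i)}{|\alpha|+i-1}\,\nu(d\sigma).$$
Thus $M_n$ is the marginal likelihood divided by the true likelihood. The statistic $S_n$ is the part of the marginal likelihood that comes from the partition of the sample into singletons.

For an estimator $\hat\gamma=(\hat\alpha,\hat\nu)$, let $\hat\Pi$ be the posterior under $\Pi_\gamma$, evaluated at $\gamma=\hat\gamma$. We say that $\hat\Pi$

- *contracts at rate $\epsilon_n$ up to logarithms* if $\hat\Pi\{h(p_{F,\sigma},p_0)\le\epsilon_nL^t\}\to1$ for some constant $t$;
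- *collapses* if $\hat\Pi\{h(p_{F,\sigma},p_0)\ge\sqrt2-\delta\}\to1$ for every $\delta>0$.

Contraction passes to conditional densities, since $\|f_{F,\sigma}-f_0\|_1\le2\int|p_{F,\sigma}-p_0|\le4h(p_{F,\sigma},p_0)$.

#### 2.1.1 Assumptions on the data generating density and on the base measure

**(i)** The density $p_0$ is bounded and, for some $\tau>0$, $P_0(|Z|>r)\le e^{-r^\tau}$ for all large $r$.

**(ii)** The density $p_0$ is positive, and there are $\beta_1,\dots,\beta_d>0$ and $C_0\in\mathbb N$ with the following property. Put $\Psi(z)=C_0(1+|z|)^{C_0}$. For each $z$ there is a polynomial $T_z$ of degree at most $C_0$, with $T_z(0)=1$ and coefficients bounded by $\Psi(z)$, such that
$$\Big|\frac{p_0(z+u)}{p_0(z)}-T_z(u)\Big|\le\Psi(z)\sum_l|u_l|^{\beta_l}\qquad\text{for }|u|\le1/\Psi(z).$$

Fix any constant $A\ge2\vee(2/\tau)$, and put $R=L^A$ and $Q=[-R,R]^d$.

**(iii)** The base measure *does not avoid the data*: w.h.p., $(\hat\alpha*\phi_\sigma)(Z_i)\ge e^{-R}$ for all $i$ and all $\sigma\in(0,1]^d$.

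Assumption (ii) is a local Hölder condition in the style of Kruijer, Rousseau and van der Vaart (2010). Assumption (iii) holds for $c_0\mathbb P_n$ and for $c_0\mathbb P_n*\phi_v$, with $c_0>0$ fixed and $v\le1$.

Under (i), the entropy $H=-\int p_0\log p_0$ is finite. Union bounds and the law of large numbers show that, w.h.p.,
$$Z_i\in Q,\qquad |Z_{il}-Z_{jl}|\ge n^{-3}\ \ (i\ne j,\ l\le d),\qquad \prod_ip_0(Z_i)=e^{-nH+o(n)}.\tag{2.2}$$

**Theorem 2.1.** *Assume (i). Let $n^{-1/2}\le\epsilon_n\le n^{-r}$ for some $r>0$, and let $\hat\gamma$ be any estimator such that, w.h.p.,*
$$n^{-1}\le|\hat\alpha|\le n\epsilon_n^2,\qquad e^{-n\epsilon_n^2}\le M_n(\hat\gamma)<\infty.\tag{2.3}$$

*(a) There is a constant $t$ such that, for every $\delta>0$,*
$$\hat\Pi\{\epsilon_nL^t<h(p_{F,\sigma},p_0)<\sqrt2-\delta\}\to0 .$$

*(b) If $n^{-1}\log S_n(\hat\gamma)\ge-H+\delta$ w.h.p. for some $\delta>0$, then $\hat\Pi$ collapses.*

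*(c) If (iii) holds and $n^{-1}\log S_n(\hat\gamma)\le-H-\delta$ w.h.p. for some $\delta>0$, then $\hat\Pi$ contracts at rate $\epsilon_n$ up to logarithms.*

*(d) If, w.h.p., $\hat\alpha$ has a Lebesgue density bounded by $\lambda n$, for a constant $\lambda<e^{-1-H}$, then $\hat\Pi$ contracts at rate $\epsilon_n$ up to logarithms.*

The lower bound on $M_n$ plays the role of the usual prior mass condition. A maximum marginal likelihood estimator satisfies it, for a multiple of $\epsilon_n$, when $n\epsilon_n^2\to\infty$ and one fixed candidate prior satisfies that condition (Ghosal, Ghosh and van der Vaart, 2000, Lemma 8.1). Theorem 2.2 verifies it for plug-in estimators. There is no tail condition on $\hat\alpha$ or $\hat\nu$, and no condition on the size of the range of $\hat\gamma$.

The main difficulty is that the locations of the atoms may be chosen adversarially. Only the stick-breaking weights then penalize complexity, and they charge about $K\log K$ for $K$ atoms. Bracketing bounds the log-likelihood gained with $K$ atoms by $CK\log n$, which is too large. Proposition A.1 shows that the gain is only $O(K\log\log n)$, unless the mixture is nearly singular with respect to $p_0$.

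*Proof.* Call $\sigma$ *fine* if $N(\sigma)>nR^{2d+3}$, and *coarse* otherwise. Steps 1–3 hold on one event of probability tending to one, simultaneously for all $\alpha$ with $c:=|\alpha|\in[n^{-1},n\epsilon_n^2]$.

*Step 1: coarse bandwidths.* Let $K$ be the first index at which the unbroken part of the stick is at most $n^{-5}$. The negative logarithms of the successive remainders form a Poisson process of rate $c$. So $K-1$ is Poisson with mean $5cL$ (Muliere and Tardella, 1998).

Let $C$ be the constant in Proposition A.1, and put $t=C+3$ and $K_0=n\epsilon_n^2L^{2t-2}$. Note that $K_0L=o(n)$. For coarse $\sigma$ there are three cases.

- If $K\le K_0$, then (A.3) gives $\ell_n\le CK_0L-nh^2$. This is at most $-K_0$ when $h>\epsilon_nL^t$.
- If $K>K_0$ and $N(\sigma)>KR^{2d+4}$, then $K\le n/R$, and $h^2\ge1$ by Lemma A.2. So (A.3) gives $\ell_n\le-n/2\le-K_0$.
- If $K>K_0$ and $N(\sigma)\le KR^{2d+4}$, then (A.4) gives $e^{\ell_n}\le L^{CK}$.

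For $k>K_0$,
$$\Pr(K=k)\le\Big(\frac{5ecL}{k-1}\Big)^{k-1}\le L^{-(t-2)k}=L^{-(C+1)k}.$$
The third case therefore contributes at most $\sum_{k>K_0}L^{-k}\le e^{-K_0}$ to the integrated likelihood ratio. For all coarse $\sigma$ we obtain
$$\int_{h>\epsilon_nL^t}e^{\ell_n}\,d\mathrm{DP}(\alpha)\le3e^{-K_0},\qquad\int e^{\ell_n}\,d\mathrm{DP}(\alpha)\le e^{o(n)}.\tag{2.4}$$

*Step 2: fine bandwidths give singular draws.* Given $\sigma$ and the latent locations $\theta_1,\dots,\theta_n$ of the observations, the posterior law of $F$ is $\mathrm{DP}(\alpha+\sum_i\delta_{\theta_i})$ (Antoniak, 1974). The expected mass outside these locations is at most $c/(c+n)\le\epsilon_n^2$. With conditional probability at least $1-\epsilon_n$, that mass is at most $\epsilon_n$. If $\sigma$ is fine, Lemma A.2 with $K=n$ then gives $h^2\ge2-o(1)$.

*Step 3: the marginal likelihood of a fine bandwidth.* Put
$$m_{\alpha,\sigma}=\int\prod_ip_{F,\sigma}(Z_i)\,d\mathrm{DP}(\alpha).$$
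In the partition formula of Lo (1984), a block of size $k$ carries the factor $(k-1)!$, which is its number of cyclic orders. Hence, summing over permutations $\varrho$ of $\{1,\dots,n\}$,
$$m_{\alpha,\sigma}=\frac1{(c)_n}\sum_\varrho\ \prod_{I\text{ cycle of }\varrho}\int\prod_{i\in I}\phi_\sigma(Z_i-\theta)\,\alpha(d\theta).$$
On a cycle $I$, and in each coordinate,
$$\sum_{i\in I}(Z_{il}-Z_{\varrho(i)l})^2\le4\sum_{i\in I}(Z_{il}-\theta_l)^2 .$$
So a cycle of length at least two contributes at most $c\prod_{i\in I}2^d\phi_{2\sigma}(Z_i-Z_{\varrho(i)})$. Define
$$a_i=(\alpha*\phi_\sigma)(Z_i),\qquad r_i=2^dn\sum_{j\ne i}\phi_{2\sigma}(Z_i-Z_j).$$
Using $c\le n$, and enlarging the sum from permutations to all maps, we get
$$\prod_ia_i\le(c)_n\,m_{\alpha,\sigma}\le\prod_i(a_i+r_i).\tag{2.5}$$

Call $i$ *isolated* if every $j\ne i$ has a coordinate $l$ with $|Z_{il}-Z_{jl}|>\sigma_lR$. We claim that, w.h.p.,
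$$\text{for every fine }\sigma,\text{ at most }n/R^2\text{ indices are not isolated.}\tag{2.6}$$
If some $\sigma_l<n^{-4}$, all indices are isolated by (2.2). Otherwise, round each $\sigma_l\wedge2$ up to a power of two $s_l$. On (2.2), this can only enlarge the set of non-isolated indices. For a fixed $s$, the probability that (2.2) holds and a given index is not isolated is at most
$$n\|p_0\|_\infty(2R)^d/N(s)\le CR^{-d-3}.$$
Markov's inequality and a union bound over the $O(L^d)$ values of $s$ prove (2.6).

Put $\omega=\prod_l(1\wedge\sigma_l^{-1})$. If $|x|\ge n^{-3}$, the univariate density $\phi_{2\sigma_l}(x)$ is at most $n^3(1\wedge\sigma_l^{-1})$. If also $\sigma_lR<|x|\le2R$, then $\sigma_l<2$ and this density is at most $n^3Re^{-R^2/8}$. Thus, on (2.2) and for every $\sigma$,
$$r_i\le\omega e^R\ \text{ for all }i,\qquad r_i\le\omega e^{-2R}\ \text{ for isolated }i.\tag{2.7}$$
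Since $a_i+r_i\le(1+a_i)(1+r_i)$, it follows that, uniformly in fine $\sigma$,
$$m_{\alpha,\sigma}\le\frac{e^{o(n)}}{(c)_n}\prod_i(1+a_i).\tag{2.8}$$

Under (iii) we have $a_i\ge\omega e^{-R}$, because $\phi_\sigma\ge\omega\phi_{\sigma\wedge1}$. Then
$$\prod_i(1+r_i/a_i)\le(1+e^{-R})^n(1+e^{2R})^{n/R^2}=e^{o(n)},$$
and so
$$m_{\alpha,\sigma}\le\frac{e^{o(n)}}{(c)_n}\prod_ia_i.\tag{2.9}$$

*Step 4: conclusion.* By (2.3) and (2.4),
$$\hat\Pi\{\sigma\text{ coarse},\ h>\epsilon_nL^t\}\le3e^{n\epsilon_n^2-K_0}\to0 .$$
Together with Step 2, this proves (a). The same bounds give two further facts, for any constant $\delta'>0$.

- **(F1)** If fine bandwidths contribute at most $e^{-\delta'n}$ to $M_n(\hat\gamma)$ w.h.p., then $\hat\Pi$ contracts at rate $\epsilon_n$ up to logarithms.
- **(F2)** If $M_n(\hat\gamma)\ge e^{\delta'n}$ w.h.p., then $\hat\Pi\{\sigma\text{ fine}\}\to1$ and $\hat\Pi$ collapses.

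By (2.2) and (2.5), $M_n\ge S_ne^{nH+o(n)}$, so (F2) gives (b). By (2.9), the fine contribution is at most $S_ne^{nH+o(n)}$ under (iii), so (F1) gives (c).

In case (d), we have $a_i\le\lambda n$ and $(c)_n\ge(n-1)!/n$. By (2.8), the fine contribution is at most $(\lambda e^{1+H})^ne^{o(n)}$, and (F1) applies again. ∎

**Remark 2.1.** The upper bound on $|\hat\alpha|$ has the right order, up to logarithms. Let $|\alpha|=c_n\to\infty$, with $c_n\le n$, and let half of the mass lie outside $Q$. Under the posterior, $F(Q^c)$ is stochastically larger than a $\mathrm{Beta}(c_n/2,c_n/2+n)$ variable. The density $p_{F,\sigma}$ gives $Q^c$ mass at least $F(Q^c)/2$, whereas $P_0(Q^c)=o(1/n)$. So $h$ is at least of order $\sqrt{c_n/n}$.

### 2.2 Adaptive rates with a nonparametric estimate of the base measure

We now verify the lower bound in (2.3). The base measure may be supported on the sample itself.

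**Theorem 2.2.** *Assume (i)–(iii). Let $\eta_n=n^{-r}$, with $0<r\le(2+\sum_l\beta_l^{-1})^{-1}$, and put $\sigma_{n,l}=\eta_n^{1/\beta_l}$. Suppose that, w.h.p., $|\hat\alpha|\le n\eta_n^2$ and*
$$\hat\nu\Big(\prod_l[\sigma_{n,l},(1+n^{-1})\sigma_{n,l}]\Big)\ge e^{-n\eta_n^2R}.\tag{2.10}$$
*Then $M_n(\hat\gamma)\ge\exp(-n\eta_n^2L^C)$ w.h.p., for some constant $C$.*

The bias correction below follows the idea of Kruijer et al. (2010) and Shen, Tokdar and Ghosal (2013). The reduction of the support follows Ghosal and van der Vaart (2007). The additional task is to place all atoms at data points.

*Proof.* Write $\sigma=\sigma_n$ and $\eta=\eta_n$. Then $N(\sigma)\le n\eta^2$.

*Step 1: bias correction.* Choose a bounded function $\psi$, supported on $[-1,1]^d$, such that $\psi*\phi_1$ has integral one and vanishing moments of orders $1,\dots,C_0$. The required moments of $\psi$ solve a triangular system, and a polynomial on the cube matches them. Let $\psi_\sigma$ be the rescaled kernel. Put
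$$w=(p_0*\psi_\sigma)/p_0\ \text{ on }2Q,\qquad w=1\ \text{ elsewhere},\qquad\bar p=(wp_0)*\phi_\sigma .$$

On $2Q$ we have $\Psi\le L^C$, while each $\sigma_l$ is a negative power of $n$. So (ii) gives $1/2\le w\le2$.

On $Q$, the function $\bar p$ differs from $p_0*(\psi*\phi_1)_\sigma$ by at most $e^{-L^2}$. In this last convolution, apply (ii) to the increments $(\sigma_lu_l)_l$ with $|u|\le L$, and bound the rest by the Gaussian tail. The moment conditions cancel the nonconstant terms of $T_z$, which leaves
$$|\bar p-p_0|\le\eta L^Cp_0+e^{-L^2/4}\quad\text{on }Q.$$
For $G=Q\cap\{p_0\ge n^{-2}\}$, this and (i) give
$$|\bar p/p_0-1|\le\eta L^C\ \text{ on }G,\qquad\int_{G^c}(p_0+\bar p)=o(1/n).\tag{2.11}$$

*Step 2: a mixture supported on the sample.* Put $W=\sum_jw(Z_j)$ and $p^*=W^{-1}\sum_jw(Z_j)\phi_\sigma(\cdot-Z_j)$. Note that $p^*(Z_i)\ge\phi_\sigma(0)/(4n)\ge1/n$. Define
$$\chi(z,z')=\mathbf 1_G(z)\frac{w(z')\phi_\sigma(z-z')}{p_0(z)},\qquad y_i=\frac1n\sum_{j\ne i}\chi(Z_i,Z_j),$$
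$$U=\frac1n\sum_{i\ne j}\{\chi(Z_i,Z_j)-w(Z_j)\}.$$
We have $Wp^*(Z_i)/\{np_0(Z_i)\}\ge y_i\vee n^{-2}$. For $y\ge0$,
$$\log(y\vee n^{-2})\ge(y-1)-8L(y-1)^2 .$$
Since $n\log(W/n)\le W-n$, it follows that
$$\ell_n(p^*)\ge U-2-8L\sum_i(y_i-1)^2.\tag{2.12}$$

By (2.11),
$$E\chi(Z_1,Z_2)^2\le2\phi_\sigma(0)\int_G\bar p/p_0\le n\eta^2L^C .$$
Conditioning on $Z_1$ therefore gives $E(y_1-1)^2\le\eta^2L^C$.

The two conditional expectations of the kernel of $U$ are
$$\mathbf 1_G(z)\frac{\bar p(z)}{p_0(z)}-\int\bar p\qquad\text{and}\qquad-w(z')\int_{G^c}\phi_\sigma(z-z')\,dz .$$
The first has second moment at most $\eta^2L^C$. The second lies in $[-2,0]$ and has mean $o(1/n)$. Hence $EU=o(1)$, and the variance formula for U-statistics gives $\operatorname{Var}U\le n\eta^2L^C$. The inequalities of Chebyshev and Markov, applied to (2.12), show that w.h.p.
$$\ell_n(p^*)\ge-n\eta^2L^C.\tag{2.13}$$

*Step 3: prior mass.* By (A.2), all translates of $\phi_\sigma$ are within $n^{-5}$, on $Q$, of one linear space of dimension at most $N(\sigma)L^C$. Carathéodory's theorem gives $K\le n\eta^2L^C$ distinct data points $z_j$, and probability weights $w_j'$, such that
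$$\sum_{j\le K}w'_j\phi_\sigma(\cdot-z_j)\ge p^*-2n^{-5}\quad\text{on }Q.$$
The cubes $E_j=\{|\theta-z_j|\le n^{-6}\}$ are disjoint by (2.2). Assumption (iii), at bandwidth $n^{-6}/R$, gives
$$e^{-R}\le(n^6R)^d\{\hat\alpha(E_j)+ne^{-R^2/2}\}.$$
So $c_j:=\hat\alpha(E_j)\ge e^{-2R}$.

Write $F(E_j)=\xi_j/(\xi_*+\sum_k\xi_k)$, where the $\xi_j$ and $\xi_*$ are independent gamma variables with shapes $c_j$ and $c_*=|\hat\alpha|-\sum_jc_j$. Put $\zeta=n^{-3}$, and consider the event that $\xi_*\le\zeta$ and $\xi_j\in[w'_j+\zeta,w'_j+2\zeta]$ for all $j$. Since $\Gamma(1+x)\le(1+x)^x$, its probability is at least
$$\frac{\zeta^{c_*}}{e\,\Gamma(1+c_*)}\prod_{j\le K}\frac{c_j\,\zeta^{1+c_j}}{2e^2\,\Gamma(1+c_j)}\ge e^{-C(KR+|\hat\alpha|L)}.$$

On this event $F(E_j)\ge w'_j/(1+n^{-1})$. The partial derivatives of $\phi_\sigma$ are bounded by $n^2$. Also, $\phi_{\sigma'}\ge(1+n^{-1})^{-d}\phi_\sigma$ for $\sigma'$ in the box in (2.10). Hence $p_{F,\sigma'}(Z_i)\ge(1-C/n)p^*(Z_i)$ for every $i$. Combining this with (2.10) and (2.13) proves the theorem. ∎

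From now on, a *maximum marginal likelihood estimator* over a family is any estimator that attains at least half of the supremum of $M_n$ over that family.

**Corollary 2.1.** *Assume (i) and (ii). Let $\hat\alpha=c_0\mathbb P_n*\phi_{\hat v}$, with $c_0>0$ fixed and any data-driven width $\hat v\in[(L/n)^{2/d},1]$. Let $\hat\nu$ be a maximum marginal likelihood estimator over either of the following families:*

- *all point masses on $(0,\infty)^d$;*
- *all products of inverse-gamma laws for the $\sigma_l$, with fixed shape and unrestricted scales.*

*Then $\hat\Pi$ contracts at the minimax rate $n^{-1/(2+\sum_l1/\beta_l)}$ up to logarithms.*

*Proof.* By the relative Vapnik–Chervonenkis inequality, w.h.p. every cube $E$ satisfies $\mathbb P_n(E)\le2P_0(E)+CL/n$. Summing over a lattice of cubes of side $\hat v$ bounds the density of $\hat\alpha$ by $C\{1+L/(n\hat v^d)\}=o(n)$. By (2.5) and (2.7), the supremum of $M_n$ is then finite.

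Each family contains a law satisfying (2.10) for the largest allowed $r$: the point mass at $\sigma_n$, or the product with unit scales. Apply Theorem 2.2 to that law. Then apply Theorem 2.1(d) with $\epsilon_n=\eta_nL^C$. ∎

### 2.3 The critical dimension

We now drop the upper bound on the base density. Fix the total mass $c_0>0$. Take a common bandwidth whose prior $\nu$ is given by $\sigma^\kappa\sim\mathrm{IG}(a_0,b_0)$, with $\kappa$, the shape $a_0$ and the scale $b_0$ fixed. The conjugate prior has $\kappa=2$, and the bandwidth prior of Scricciolo (2015) has $\kappa=1$. Put
$$H_*=\log\frac{e\,b_0^2\,(2\pi)^\kappa}{4c_0}.$$
Let $\hat\alpha_{\rm ML}$ be any maximum marginal likelihood estimator over all measures of mass $c_0$.

**Theorem 2.3.** *Assume (i).*

*(a) Suppose that $d<2\kappa$, or that $d=2\kappa$ and $H<H_*$. Assume (ii) with all $\beta_l=\beta$. For $\hat\alpha_{\rm ML}$, and for every estimator of mass $c_0$ satisfying (iii), $\hat\Pi$ contracts at rate $n^{-\beta/(2\beta+d\vee\kappa)}$ up to logarithms.*

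*(b) Suppose that $d>2\kappa$, or that $d=2\kappa$ and $H>H_*$. For $\hat\alpha_{\rm ML}$ and for $\hat\alpha=c_0\mathbb P_n$, the posterior collapses. For $\hat\alpha=c_0\mathbb P_n$, the conditional density fails as well:*
$$\hat\Pi\{\|f_{F,\sigma}-f_0\|_1\ge2-\delta\}\to1\qquad\text{for every }\delta>0 .$$

The exponent in (a) is the one obtained by Shen et al. (2013) for fixed priors. It is minimax when $d\ge\kappa$.

As an example of the critical case, take standard normal data in $\mathbb R^4$, the conjugate prior and $\hat\alpha=c_0\mathbb P_n$. The posterior is consistent if $b_0^2>4ec_0$, and it collapses if $b_0^2<4ec_0$.

As in the counterexample of Barron, Schervish and Wasserman (1999), the failure is caused by spiky densities. For smooth $p_0$, Theorem 2.2 shows that the prior also charges good approximations of the truth.

*Proof.* Put $x_\sigma=c_0\phi_\sigma(0)/n$ and
$$S_n^*=\frac1{(c_0)_n}\int x_\sigma^n\,\nu(d\sigma)=\frac{(c_0/n)^n(2\pi)^{-nd/2}}{(c_0)_n}\,\frac{\Gamma(a_0+nd/\kappa)}{\Gamma(a_0)\,b_0^{nd/\kappa}}.$$
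The finiteness of this integral also shows that $\sup_\alpha M_n(\alpha,\nu)<\infty$. By Stirling's formula,
$$\frac1n\log S_n^*=\Big(\frac d\kappa-2\Big)L+\log\Big\{\frac{e\,c_0}{(2\pi)^{d/2}}\Big(\frac d{e\kappa b_0}\Big)^{d/\kappa}\Big\}+o(1).$$
When $d=2\kappa$, the right side is $-H_*+o(1)$. So $S_n^*e^{nH}$ is at most $e^{-\delta'n}$ in case (a) and at least $e^{\delta'n}$ in case (b), for some $\delta'>0$.

*Part (a).* Let $\sigma$ be fine and let $|\alpha|=c_0$. Any $\theta$ lies within distance $\sigma R/2$ of at most one isolated observation. Hence
$$\sum_{i\text{ isolated}}a_i\le c_0\phi_\sigma(0)(1+ne^{-R^2/8})=nx_\sigma(1+o(1)).$$
Moreover, $x_\sigma\to\infty$ uniformly in fine $\sigma$, and $1+a_i\le2nx_\sigma$ for all $i$. The arithmetic–geometric mean inequality and (2.6) give
$$\prod_i(1+a_i)\le x_\sigma^n(1+o(1))^n(2n)^{n/R^2}=x_\sigma^ne^{o(n)}.$$
By (2.8), fine bandwidths contribute at most $S_n^*e^{nH+o(n)}$ to $M_n$, uniformly in $\alpha$.

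Take $r=\beta/(2\beta+d\vee\kappa)$. Then $\sigma_n^{-\kappa}\le n\eta_n^2$, so $\nu$ satisfies (2.10). Theorem 2.2 gives (2.3), with $\epsilon_n=\eta_nL^C$, for every estimator satisfying (iii). Comparison with $c_0\mathbb P_n$ gives it for $\hat\alpha_{\rm ML}$. Now apply (F1).

*Part (b).* For $\alpha=c_0\mathbb P_n$ we have $a_i\ge x_\sigma$. So $M_n\ge S_n^*e^{nH+o(n)}$ by (2.5), and the same bound holds for $\hat\alpha_{\rm ML}$. Thus (2.3) holds with $\epsilon_n=n^{-1/4}$. By (F2), the posterior concentrates on fine bandwidths and collapses.

It remains to treat the conditional density when $\hat\alpha=c_0\mathbb P_n$ and $d_x\ge1$. Here $F=\sum_jw_j\delta_{Z_j}$. Condition on a fine $\sigma$, and let $i$ be isolated. By the Pólya urn, the posterior probability that $\theta_i\ne Z_i$, given the other latent locations, is at most $n(c_0+n)e^{-R^2/2}/c_0$. Given latent locations with $\theta_i=Z_i$, the weight $w_i$ is stochastically larger than a $\mathrm{Beta}(1,c_0+n)$ variable. Thus, with posterior probability $1-o(1)$, every isolated $i$ has $w_i\ge n^{-3}$.

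Cover $[-R,R]^{d_x}$ by $O(n/R)$ lattice cubes of side $\rho$, where $\rho^{d_x}=R^{d_x+1}/n$. By Hoeffding's inequality and a union bound, w.h.p. the empirical and true design probabilities differ by $o(1)$ on all unions of these cubes. By (2.6), the cubes that contain an isolated $X_i$ therefore have total design probability $1-o(1)$.

Let $x$ lie in such a cube. The atoms with $|X_j-x|>d(\rho+\sigma L)$ have total weight at most $n^3e^{-L^2/2}$ in (2.1). So $f_{F,\sigma}q$ gives mass $1-o(1)$ to
$$E=\bigcup_j\{(x,y):|x-X_j|\le d(\rho+\sigma L),\ |y-Y_j|\le\sigma L\}.$$
The volume of $E$ is at most $C\{R^{d_x+1}(\sigma L)^{d_y}+n(\sigma L)^d\}$, which is $o(1)$ for fine $\sigma$. Hence $P_0(E)=o(1)$, and the claim follows. ∎

**Remark 2.2.** The constant $e^{-1-H}$ in Theorem 2.1(d) is sharp. Let $\lambda>e^{-1-H}$. Give $\hat\alpha$ density $\lambda n$ on the union of the cubes of side $v=(\lambda n^2)^{-1/d}$ centered at the observations, and density zero elsewhere. Then $n^{-1}\le|\hat\alpha|\le1$, and $a_i\ge\lambda n(1-o(1))$ whenever $\sigma\le v/L$. By Theorem 2.1(b), the posterior collapses as soon as $\nu(\sigma\le v/L)=e^{-o(n)}$. This covers a point mass at $v/L$ in every dimension, and the fixed inverse-gamma prior when $d>2\kappa$.

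## 3 Final Remarks

In this model, and under (2.3), the amount of information that the prior takes from the sample does not govern the polynomial rate. The base measure may encode the whole sample. What matters is whether the partition into singletons outweighs the true likelihood. The bandwidth prior can be estimated by unrestricted marginal likelihood when the base density stays below the threshold of Theorem 2.1(d). When the base measure is left free, the decay of the bandwidth prior at zero determines the critical dimension.

The results have limits. They concern the joint likelihood, so the rates involve the smoothness of $q$ and the full dimension $d$. We make no claim about the conditional-likelihood posterior of Norets and Pati (2017) and Scricciolo (2015), or about dimension reduction. Full covariance matrices and the boundary case $H=H_*$ are not treated, and the powers of $\log n$ have not been optimized.

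## APPENDIX

The first lemma bounds likelihood ratios over an algebraic subset of a linear family. The bound depends on neither $n$ nor the sampling law, and it is only logarithmic in the ambient dimension.

We use the bound of Warren (1968), in the form of Goldberg and Jerrum (1995, Corollary 2.1). It states that $s\ge m$ real polynomials of degree at most $k$ in $m$ variables realize at most $(8eks/m)^m$ sign patterns in $\{-,0,+\}^s$. In particular, $(8eks)^m$ is a bound for every $s\ge1$.

For $Z_i$ i.i.d. with law $P$, and a $P$-integrable function $u\ge-1$, put
$$\Lambda(u)=\sum_{i=1}^n\{\log(1+u(Z_i))-Pu\}.$$
Then $\Lambda$ is concave, $\Lambda(0)=0$ and $Ee^{\Lambda(u)}\le1$. It is additive over functions with disjoint supports.

**Lemma A.1.** *Let $V\subset L^1(P)$ be a linear space of dimension $D\ge1$. Let $\mathcal U\subset\{u\in V:u\ge-1\}$ be contained in the image of a polynomial map $\mathbb R^m\to V$ of degree at most $k$, where $m,k\ge1$. For $0<\delta<1/2$, with probability at least $1-\delta$,*
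$$\sup_{u\in\mathcal U}\Lambda(u)\le Cm\log(kD/\delta),$$
*where $C$ is an absolute constant.*

*Proof.* Put
$$\|u\|_Z=\Big\{\sum_iu(Z_i)^2\Big\}^{1/2},\qquad\|u\|=E\|u\|_Z,\qquad\mathbb G(u)=\sum_i\{u(Z_i)-Pu\}.$$
Then $\|\cdot\|$ is a norm on $V$, and $E|\mathbb G(u)|\le2\|u\|$ by symmetrization.

Take an Auerbach basis $e_1,\dots,e_D$. Its elements have norm one, and each coordinate of any $u$ is at most $\|u\|$ in absolute value. Put $T=9D/\delta$. By Markov's inequality, outside an event of probability $\delta/3$,
$$\sum_j\big(|\mathbb G(e_j)|+\|e_j\|_Z\big)\le T .$$
In that case $|\mathbb G(u)|\vee\|u\|_Z\le T\|u\|$ on all of $V$.

Let $\mathcal C=\{u\in V:u\ge-1/2\}$. On $[-1/2,\infty)$, the derivative of $x-\log(1+x)$ is at most $2|x|$ in absolute value. So, by the Cauchy–Schwarz inequality, for $r\ge1$ and $u,v\in\mathcal C$ of norm at most $r$,
$$|\Lambda(u)-\Lambda(v)|\le5T^2r\|u-v\|.\tag{A.1}$$
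Take $r=C_1T^2$, with $C_1$ a large absolute constant, and put $\eta=1/(5T^2r)$.

*Localization.* Let $u\in\mathcal C$ have norm $r$, and put $b=nP\min(u^2,|u|)$. Splitting $u$ at $|u|=1$ gives $r\le\sqrt b+b$, so $b\ge r/2$. Since $(\sqrt{1+u}-1)^2\ge\min(u^2,|u|)/6$,
$$Ee^{\Lambda(u)/2}\le\exp\Big\{-\frac n2P(\sqrt{1+u}-1)^2\Big\}\le e^{-r/24}.$$

The set of such $u$ contains an $\eta$-net with at most $(3r/\eta)^D$ points. The probability that $\Lambda\ge-2$ at some point of the net is at most $(15T^2r^2)^De^{1-r/24}\le\delta/3$. Otherwise, (A.1) gives $\Lambda\le-1$ on the whole set. Concavity and $\Lambda(0)=0$ then give $\Lambda(u)<0$ for all $u\in\mathcal C$ with $\|u\|\ge r$.

*Covering.* Let $\mathcal U'=\{u/2:u\in\mathcal U,\ \|u/2\|\le r\}\subset\mathcal C$. Compare each of the $D$ coordinates with every multiple of $\eta/D$ in $[-r,r]$. This amounts to taking the signs of at most $T^C$ polynomials of degree at most $k$ on $\mathbb R^m$. Two points of $\mathcal U'$ with the same signs are within distance $\eta$. By Warren's bound, $\mathcal U'$ contains an $\eta$-net of size $J\le(kT)^{Cm}$.

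Since $Ee^\Lambda\le1$, we have $\Lambda\le\log(3J/\delta)$ on this net, outside an event of probability $\delta/3$. Therefore, for every $u\in\mathcal U$,
$$\Lambda(u)\le2\Lambda(u/2)\le2+2\log(3J/\delta).\qquad∎$$

*Local polynomial form of the kernel.* Let $N(\sigma)\le n^2$. Choose powers of two $s_l$ with $s_l\le\sigma_l<2s_l$, and tile $\mathbb R^d$ by lattice rectangles with sides $s_lL$. Their nonempty intersections with $Q$ are called *blocks*. There are $J\le R^dN(\sigma)$ blocks. A point $\theta$ is *adjacent* to a block if it lies in the same rectangle or in one of its $3^d-1$ neighbors.

Let $\mathcal T$ be the Taylor polynomial of $e^{-x}$ of degree $k=\lceil L^3\rceil$. For $z$ in a block and $\theta$ adjacent to it, define
$$\tilde\phi(z,\theta)=\phi_\sigma(0)\,\mathcal T\Big(\sum_l\frac{(z_l-\theta_l)^2}{2\sigma_l^2}\Big).$$
For non-adjacent $\theta$, put $\tilde\phi(z,\theta)=0$.

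In the adjacent case, the argument of $\mathcal T$ lies in $[0,2dL^2]$, so the Taylor remainder is at most $e^{-L^2}$. In the other case, the exponent of the kernel is at least $L^2/8$. Hence
$$|\phi_\sigma(z-\theta)-\tilde\phi(z,\theta)|\le n^{-5}\qquad(z\in Q,\ \theta\in\mathbb R^d).\tag{A.2}$$
On each block, $\tilde\phi(\cdot,\theta)$ is a polynomial of degree at most $2k$.

**Proposition A.1.** *Assume (i). There is a constant $C$ such that, w.h.p., the following holds simultaneously for all $K\ge1$, all $\sigma$ with $N(\sigma)\le n^2$, and all $F$ that give mass at least $1-n^{-5}$ to a set of at most $K$ points:*
$$\ell_n(p_{F,\sigma})\le CKL-nh^2(p_{F,\sigma},p_0),\tag{A.3}$$
$$\ell_n(p_{F,\sigma})\le CK\log L\qquad\text{if }N(\sigma)\le KR^{2d+4}.\tag{A.4}$$

Inequality (A.3) is a standard bracketing bound in the manner of Wong and Shen (1995). The order $\log\log n$ in (A.4) is already attained with two components and normal data (Liu and Shao, 2004). Gassiat and van Handel (2014) obtain local entropy bounds around a fixed finite mixture with a fixed kernel. Here the kernel may shrink, and $p_0$ need not be a mixture.

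*Proof.* Write $p=p_{F,\sigma}$, and intersect all events below with (2.2). If some $\sigma_l>n^4$, then $p\le n^{-2}$ and $\ell_n(p)\le-nL$, so both claims hold. We may thus assume $\sigma\in[n^{-2},n^4]^d$.

*Proof of (A.3).* For $K>n$, the claim follows from $p\le n^2$. Let $K\le n$. Discard the remainder of $F$ and the atoms with $|\theta|>n^5$. Round the weights, locations and bandwidths to a grid of mesh $n^{-C}$, and add the constant $2n^{-3}$. This yields a fixed family of at most $n^{CK}$ functions $g$, one of which satisfies $p\le g\le p+4n^{-3}$ on $Q$. For that function,
$$\int_Q\sqrt{gp_0}\le1-h^2(p,p_0)/2+1/n .$$
By Markov's inequality and a union bound, w.h.p. all $K$ and all $g$ satisfy
$$\prod_i\mathbf 1_Q(Z_i)\sqrt{(g/p_0)(Z_i)}\le n^{(C+1)K}\Big(\int_Q\sqrt{gp_0}\Big)^n .$$
Taking logarithms gives (A.3).

*Proof of (A.4).* There are $O(L^d)$ possible vectors $s$. Let $\theta_j$ be the chosen atoms and $w_j$ their weights, and put
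$$g=2n^{-3}+\sum_jw_j\tilde\phi(\cdot,\theta_j).$$
By (A.2), $p\le g\le p+4n^{-3}$ on $Q$. For a block $B$, define $u_B=(g/p_0-1)\mathbf 1_B$ on $\{p_0>0\}$. Then $u_B\ge-1$ and $\sum_BP_0u_B\le\int_Qg-P_0(Q)\le1/n$. Hence
$$\ell_n(p)\le1+\sum_B\Lambda(u_B).\tag{A.5}$$

Let $k_B$ be the number of chosen atoms adjacent to $B$, so that $\sum_Bk_B\le3^dK$. The function $u_B$ belongs to a fixed subspace of $L^1(P_0)$ of dimension at most $L^{4d}$. This subspace is spanned by $\mathbf 1_B$ and by the polynomials of degree at most $2k$ multiplied by $\mathbf 1_B/p_0$.

When $k_B=j$, the function $u_B$ lies in the image of a polynomial map of degree $3k+1$ in $(d+1)j+d$ variables. The variables are the $j$ locations, their weights multiplied by $\phi_\sigma(0)$, and the $\sigma_l^{-2}$.

Apply Lemma A.1 first to the whole subspace, with its linear parametrization and $\delta=n^{-3}$. A union bound shows that, w.h.p., every $u_B$, for every $s$ and $B$, satisfies
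$$\Lambda(u_B)\le L^{4d+2}.\tag{A.6}$$

Next apply it, for each $1\le j\le L^{4d+2}$, to the functions with $k_B=j$, taking $\delta$ to be a large negative power of $L$. Given any constant $C_2$, we obtain a constant $C_3$ with the following property. For each block, outside an event of probability $L^{-C_2}$,
$$\Lambda(u_B)\le C_3k_B\log L\qquad\text{whenever }1\le k_B\le L^{4d+2}.\tag{A.7}$$
Call a block *bad* if its exceptional event occurs. By Markov's inequality, w.h.p. every $s$ has at most $JL^{d+1-C_2}$ bad blocks.

Under the hypothesis of (A.4), $J\le KR^{3d+4}$. So, for $C_2$ large enough, (A.6) shows that the bad blocks with $k_B\ge1$ contribute at most $K$ to (A.5). The other blocks with $k_B\ge1$ contribute at most $CK\log L$. This follows from (A.7) when $k_B\le L^{4d+2}$, and from (A.6) otherwise.

Finally, let $B_0$ be the union of the blocks with $k_B=0$. Their contribution is $\Lambda((2n^{-3}/p_0-1)\mathbf 1_{B_0})$, which depends on the mixture only through $B_0$. There are $\binom Jj$ choices of $B_0$ that omit exactly $j$ blocks. Since $Ee^\Lambda\le1$, w.h.p. this contribution is at most
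$$\log\Big\{2^jL^{d+1}\binom Jj\Big\}$$
for all $s$, $j$ and $B_0$. Here $j\le3^dK$ and $J\le KR^{3d+4}$. The inequality $\binom Jj\le(eJ/j)^j$ therefore bounds the last display by $CK\log L$. ∎

**Lemma A.2.** *Assume (i). If $F$ gives mass at least $1-\zeta$ to a set of at most $K$ points and $N(\sigma)\ge KR^{d+1}$, then $h^2(p_{F,\sigma},p_0)\ge2-2\sqrt\zeta-o(1)$.*

*Proof.* Let $E$ be the union of the rectangles with half-sides $\sigma_lL$ centered at those points. The volume of $E\cap Q$ is at most $K(2R)^d/N(\sigma)\le2^d/R$, so $P_0(E)=o(1)$. The mixture gives $E^c$ mass at most $\zeta+o(1)$. The Cauchy–Schwarz inequality, applied on $E$ and on $E^c$, gives $\int\sqrt{p_{F,\sigma}p_0}\le\sqrt\zeta+o(1)$. ∎
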